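# Stability of Global Minimum Points under a Cerami Condition and Gaps in the Critical Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a one-parameter family of lower semicontinuous functions on a complete metric space. The functions have a common domain, vary continuously on bounded sets, and have bounded Cerami sequences. We prove that if one of them is bounded below, then all of them are, unless their critical values fill a half-line. Critical values are defined through the strong slope and a new *ridge slope*. No bound on the critical points is assumed, and Ekeland's principle is the only variational tool. A second theorem allows varying domains, provided the epigraphs are connected and the critical values are locally bounded. These results extend those of Ioffe and Schwartzman [14] and replace a theorem of Corvellec and Motreanu [7], which we show to be false as stated.

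**Key words:** *variational principle, slopes, mountain pass, global minima, stability*

**Mathematics Subject Classification:** *58E30, 58E05, 49J52, 49K40*

## 1 Introduction

The deformation method of Bobylev and his school (see [11]) establishes the minimality of a critical point by joining the given function to a simpler one. Ioffe and Schwartzman [14] carried the method over to continuous functions on complete metric spaces, and its local part was developed further in [6, 5]. For global minima, the results of [14] require a connected space, locally bounded critical sets, and a Palais–Smale type condition for the weak slope of [9]. Corvellec and Motreanu [7, Theorems 4.1 and 4.3] stated an extension to lower semicontinuous functions, in which this last condition involves only the strong slope of [8].

That extension is false, even for a family of locally Lipschitz functions on a Hilbert space (Remark 4.6). A global minimum can be lost across a mountain ridge that comes in from infinity, and the strong slope does not detect a ridge with a sharp crest. Any correct theorem therefore needs a hypothesis that is absent from [7].

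Our aim is to prove such a theorem for lower semicontinuous functions, and at the same time to remove the a priori bound on the critical sets assumed in both [14] and [7]. We introduce a *ridge slope*, and we define critical values by means of bounded sequences along which the strong slope or the ridge slope tends to zero. For a Fréchet differentiable function, or the sum of such a function and a convex one, only the strong slope contributes.

The main result, Theorem 4.3, concerns functions with a common domain that vary continuously on bounded sets and have bounded Cerami sequences. It implies that if the critical values of the family cover no half-line, and one function is bounded below, then the family is locally uniformly coercive and its infimum is finite and continuous. The stability of global minimum points follows. Critical points and critical values may be unbounded, the space need not be connected, and the Cerami condition need not be uniform in the parameter. Among conditions that confine the critical values to a prescribed set, this one is optimal. Theorem 4.4 reaches the same conclusion with weaker continuity than in [7], for connected epigraphs and locally bounded critical values. In a smooth setting, the escape of critical values to infinity also appears in Kang's study of the invariance of Morse homology [15].

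Section 2 contains some consequences of Ekeland's principle. In Section 3 we introduce the ridge slope, prove a mountain pass principle without deformations, and deduce a criterion for a global minimum. The stability theorems are proved in Section 4, which ends with the counterexamples and a comparison with earlier results.

## 2 Ekeland's Principle and Wells

Throughout, $(X,d)$ is a complete metric space with a base point $o$. We write
$$|x|:=d(x,o),\qquad B_r:=\{x:|x|<r\},\qquad \bar B_r:=\{x:|x|\le r\}.$$
In this section and the next, $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. We set $[f\le c]:=\{x:f(x)\le c\}$, and call $f$ *coercive* if all these sets are bounded.

The *strong slope* [8] at $x\in\operatorname{dom}f$ is $0$ if $x$ is a local minimum point, and otherwise
$$|\nabla f|(x):=\limsup_{y\to x}\frac{f(x)-f(y)}{d(x,y)}.$$
Outside $\operatorname{dom}f$ it is $+\infty$. Only points with $f(y)<f(x)$ matter in this definition. Hence, for $P\subset[f\le c]$,
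$$|\nabla (f|_P)|(x)=|\nabla f|(x)\quad\text{if $P$ is a neighborhood of $x$ in }[f\le c].\tag{2.1}$$

We use Ekeland's principle [10] in the following form. If $g$ is lower semicontinuous and bounded below on a complete metric space, $g(x)<+\infty$, and $\sigma>0$, then there is a point $z$ such that
$$g(z)+\sigma d(z,x)\le g(x),\qquad g(z)\le g(y)+\sigma d(y,z)\ \text{ for all }y.$$
In particular, $|\nabla g|(z)\le\sigma$. The first lemma is a standard error bound (see [1]).

**Lemma 2.1.** *Let $s<t$, $\sigma>0$, and $x\in[f\le t]$. Assume that $|\nabla f|(u)>\sigma$ whenever $s<f(u)\le t$ and $\sigma d(u,x)\le t-s$. Then there is $y\in[f\le s]$ with $\sigma d(y,x)\le t-s$.*

*Proof.* Ekeland's principle for $g:=\max\{f,s\}$ gives $y$ with $g(y)+\sigma d(y,x)\le t$ and $|\nabla g|(y)\le\sigma$. Thus $\sigma d(y,x)\le t-s$. If $f(y)>s$, then $f=g$ near $y$ by lower semicontinuity, which contradicts the assumption. $\square$

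A *well of $f$ at level $c$* is a nonempty set $W$, clopen (that is, closed and open) in $[f\le c]$, on which $f$ is bounded below. Its *floor* is $\inf_Wf$. We say that $W$ *extends to the level* $c'>c$ if some clopen subset $W'$ of $[f\le c']$ satisfies $W'\cap[f\le c]=W$. Then $W'$ is a well with the same floor.

**Lemma 2.2.** *Every well $W$ contains a sequence $(z_h)$ with $f(z_h)\to\inf_Wf$ and $|\nabla f|(z_h)\to0$.*

*Proof.* Apply Ekeland's principle to $f|_W$ with $\sigma=1/h$, starting from the $h$-th term of a minimizing sequence, and use (2.1). $\square$

The following condition says that the sequences considered by Cerami [4] are bounded. It involves no compactness.

**(C)** For all reals $a<b$ there are $\kappa,r>0$ such that $|x|\,|\nabla f|(x)>\kappa$ whenever $|x|\ge r$ and $a\le f(x)\le b$.

The next lemma localizes the known link between such conditions and coercivity (see [2] and [7, Lemma 2.4]).

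**Lemma 2.3.** *Assume (C), and let $a<b$. There are $R'>R>0$, with $R$ as large as desired, such that the following hold for every $c\le b$.*

*(a) Every well at level $c$ with floor at least $a$ is contained in $B_R$.*

*(b) If $P$ is clopen in $[f\le c]\cap\bar B_{R'}$ and $f\ge a$ on $P$, then $P\cap B_R$ is clopen in $[f\le c]$.*

*In particular, all wells are bounded, and $f$ is coercive if it is bounded below.*

*Proof.* Take $\kappa,r$ from (C), noting that $r$ may be increased. Choose an integer $n$ with $n\kappa/3>b-a$, and set $R:=2^nr$ and $R':=2^nR$.

Let $P\subset[f\le c]$ be closed, with $f\ge a$ on $P$. Let $x\in P$ satisfy $|x|\ge2r$, and suppose that $P$ is a neighborhood in $[f\le c]$ of each of its points $u$ with $|u|\le3|x|/2$. By (2.1) and (C), the slope of $f|_P$ exceeds $2\kappa/(3|x|)$ within distance $|x|/2$ of $x$. Lemma 2.1, applied in $P$, gives $y\in P$ with
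$$f(y)\le f(x)-\kappa/3,\qquad |x|/2\le|y|\le3|x|/2.$$
Since $a\le f\le b$ on $P$, this step cannot be performed $n$ times in succession.

If $P$ is a well as in (a), the step could be performed $n$ times from any $x\in P$ with $|x|\ge R$. This proves (a). In (b), it could be performed $n$ times from any $x\in P$ with $|x|=R$, because $(3/2)^nR<R'$. Hence $P\cap B_R=P\cap\bar B_R$, and this set is both open and closed in $[f\le c]$.

Finally, if $f$ is bounded below, each nonempty sublevel set is a well. $\square$

## 3 The Ridge Slope and a Criterion for a Global Minimum

Let $E:=\{(x,t)\in X\times\mathbb R:f(x)\le t\}$ be the epigraph of $f$. For $p=(z,t)\in E$ and $\varepsilon>0$, consider the open subset of $E$
$$D_\varepsilon(p):=\{(y,s)\in E:\ s+\varepsilon d(y,z)<t\}.$$

**Definition 3.1.** The point $p$ is an *$\varepsilon$-ridge point* if there are $\tau>\varepsilon$, an open neighborhood $N$ of $p$ in $E$, and disjoint open subsets $U_1,U_2$ of $E$ such that
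$$D_\varepsilon(p)\cap N=U_1\cup U_2,\qquad p\in\overline{U_i\cap D_\tau(p)}\quad(i=1,2).$$
The *ridge slope* $|\mathcal Rf|(p)$ is the infimum of all such $\varepsilon$, with $\inf\emptyset=+\infty$.

Since $N$ may be replaced by any smaller open neighborhood, the ridge slope depends only on $E$ near $p$. For $f(x)=-\|x\|$ on $\mathbb R^n$, its value at $(0,0)$ is $0$ if $n=1$, and $+\infty$ if $n\ge2$.

Recall from [3] that the *weak slope* $|df|(z)$, for $z\in\operatorname{dom}f$, is the supremum of the $\gamma\ge0$ for which there are a neighborhood $N_0$ of $(z,f(z))$ in $E$, a number $\delta>0$, and a continuous $\mathcal H:N_0\times[0,\delta]\to X$ with
$$d(\mathcal H((y,s),u),y)\le u,\qquad f(\mathcal H((y,s),u))\le s-\gamma u.\tag{3.1}$$
One has $|df|\le|\nabla f|$, and $|df|$ is lower semicontinuous when $f$ is real-valued and continuous.

**Proposition 3.2.** *Let $p=(z,t)\in E$.*

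*(a) If $t=f(z)$, then $|\mathcal Rf|(p)\ge|df|(z)$.*

*(b) If $t>f(z)$ and $f$ is continuous at $z$, then $|\mathcal Rf|(p)=+\infty$.*

*(c) Let $X$ be a Banach space and $f=g+h$, with $g$ everywhere Fréchet differentiable and $h$ convex. Then $|\mathcal Rf|(p)=+\infty$, and $E$ is connected.*

*Proof.* Suppose that (3.1) holds on a neighborhood of $p$, and let $0<\varepsilon<\gamma$. Set
$$H((y,s),u):=(\mathcal H((y,s),u),\,s-\gamma u)\in E,\qquad \varphi(y,s):=s+\varepsilon d(y,z).$$
Then $H(q,0)=q$ and $\varphi(H(q,u))\le\varphi(q)-(\gamma-\varepsilon)u$.

Let $D_\varepsilon(p)\cap N=U_1\cup U_2$, with $U_1,U_2$ open and disjoint. Choose $u_0>0$ and a neighborhood $N_1$ of $p$ with $H(N_1\times[0,u_0])\subset N$. The point $H(p,u_0)$ lies in $D_\varepsilon(p)$, say in $U_1$. After shrinking $N_1$, we have $H(N_1\times\{u_0\})\subset U_1$. Each $q\in N_1\cap D_\varepsilon(p)$ is then joined to $U_1$ by a path in $U_1\cup U_2$, so $q\in U_1$. Hence $p\notin\overline{U_2}$, and $p$ is not an $\varepsilon$-ridge point. This proves (a). For (b), take $\mathcal H((y,s),u):=y$, with $\gamma$ arbitrary and $\delta$ small.

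For (c), let $\rho(y):=g(y)-g(z)-g'(z)(y-z)$. The function $k:=f-\rho$ is convex, and $\Phi(y,s):=(y,s+\rho(y))$ is a homeomorphism of its epigraph onto $E$ that fixes $p$. So $E$ is connected. Given $N$ and $\varepsilon<\gamma<\tau$, consider the convex set
$$Q:=\{(y,s):\ k(y)\le s,\ \ s+\gamma\|y-z\|<t,\ \ \|y-z\|+|s-t|<\delta\}.$$
We have $\rho(y)=o(\|y-z\|)$. Thus, for small $\delta$, the connected set $\Phi(Q)$ lies in $D_\varepsilon(p)\cap N$ and contains all points of $D_\tau(p)$ close enough to $p$. No splitting as in Definition 3.1 is then possible. $\square$

The next theorem takes the place of a deformation lemma.

**Theorem 3.3.** *Let $a<b$ and $0<\varepsilon<\sigma$. Let $W$ be a nonempty clopen subset of $[f\le a]$, and let $\Omega$ be an open set containing $\{x:\sigma d(x,W)\le b-a\}$. Assume that, for all $x\in\Omega$,*
$$|\nabla f|(x)>\sigma\quad\text{if }a<f(x)<b,\tag{3.2}$$
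$$|\mathcal Rf|(x,t)>\varepsilon\quad\text{if }(x,t)\in E\text{ and }a<t<b.\tag{3.3}$$
*Then, for every $c\in\,]a,b[$, there is a clopen subset $W'$ of $[f\le c]$ with $W'\cap[f\le a]=W$.*

*Proof.* Let $Y:=E\cap(X\times[a,b])$. For $F\subset Y$, write $F_s:=\{x:(x,s)\in F\}$.

*Step 1: the basin of $W$.* Call $F\subset Y$ *admissible* if $F_a\subset W$ and
$$\sigma d(x,F_s)\le t-s\quad\text{whenever }(x,t)\in F\text{ and }a\le s<t.\tag{3.4}$$
The union $A$ of all admissible sets is admissible, and $A_a=W$ because $W\times\{a\}$ is admissible. Inequality (3.4) passes to the closure of $A$. So does the inequality $\sigma d(x,W)\le t-a$, which shows that $(\overline A)_a\subset W$. Hence $\overline A$ is admissible, and $A$ is closed. Moreover, $A\subset\Omega\times[a,b]$.

Let $S\subset A$ be the boundary of $A$ relative to $Y$. We shall prove that $S\subset X\times\{b\}$.

*Step 2: enlarging the basin.* Let $p=(z,t)\in A$ with $t<b$. Take $\theta\in[0,t-a]$ and $\eta>0$ so small that $t+\eta<b$ and $\{u:\sigma d(u,z)\le\theta+\eta\}\subset\Omega$. Set
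$$K:=\{(y,s)\in E:\ s\ge t-\theta,\ \ s+\sigma d(y,z)\le t+\eta\}\subset Y.$$
We claim that
$$K_{t-\theta}\subset A_{t-\theta}\ \Longrightarrow\ K\subset A.\tag{3.5}$$

Let $(y,s)\in K$ and $t-\theta\le s'<s$. Any $u$ with $\sigma d(u,y)\le s-s'$ satisfies $\sigma d(u,z)\le t+\eta-s'$, and so lies in $\Omega$. By (3.2) and Lemma 2.1, there is $y'\in[f\le s']$ with $\sigma d(y',y)\le s-s'$. The same estimate shows that $y'\in K_{s'}$.

To reach a level $s'\in[a,t-\theta[$, first descend in this way to $K_{t-\theta}\subset A_{t-\theta}$, and then use (3.4) for $A$. Thus $A\cup K$ satisfies (3.4). Also, $K_a$ is empty if $t-\theta>a$, and is contained in $A_a$ otherwise. So $A\cup K$ is admissible, and (3.5) follows.

Fix $\tau\in\,]\varepsilon,\sigma[$. We draw two consequences.

(i) *If $t=a$, then $p\notin S$.* Take $\theta=0$. Since $W$ is open in $[f\le a]$, we have $K_a\subset W$ for small $\eta$. Then $A$ contains $K$, which is a neighborhood of $p$ in $Y$.

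(ii) *If $t>a$ and all points of $D_\tau(p)$ near $p$ belong to $A$, then $p\notin S$.* Take $\theta>0$ small, and $\eta\in\,]0,\theta]$ with $\tau(\theta+\eta)<\sigma\theta$. For $y\in K_{t-\theta}$ we have $\tau d(y,z)<\theta$. So $(y,t-\theta)$ is a point of $D_\tau(p)$ near $p$, and belongs to $A$. By (3.5), $A$ again contains the neighborhood $K$ of $p$.

*Step 3: Ekeland's principle on the boundary.* Suppose that $S\not\subset X\times\{b\}$, and set $g(x):=\inf\{t:(x,t)\in S\}$. As $S$ is closed in $X\times[a,b]$, the function $g$ is lower semicontinuous and bounded below, and the infimum is attained when finite. Ekeland's principle gives $z$ with $t:=g(z)<b$ and $t\le g(y)+\varepsilon d(y,z)$ for all $y$. Thus
$$p:=(z,t)\in S,\qquad D_\varepsilon(p)\cap S=\emptyset.$$
By (i), $t>a$. With $N:=E\cap(X\times\,]a,b[)$, the disjoint sets
$$U_1:=D_\varepsilon(p)\cap N\cap A,\qquad U_2:=(D_\varepsilon(p)\cap N)\setminus A$$
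are therefore open in $E$.

For $a<s<t$, (3.4) provides $y_s\in A_s$ with $\tau d(y_s,z)<t-s$. Letting $s\to t$, we obtain $p\in\overline{U_1\cap D_\tau(p)}$. By (ii), also $p\in\overline{U_2\cap D_\tau(p)}$. So $p$ is an $\varepsilon$-ridge point, contrary to (3.3).

Hence $S\subset X\times\{b\}$, and $W':=A_c$ is clopen in $[f\le c]$. For $x\in[f\le a]$, the segment $\{x\}\times[a,c]$ is a connected subset of $Y\setminus S$. So $x\in A_c$ if and only if $x\in A_a=W$. $\square$

We call $c\in\mathbb R$ a *critical value* of $f$ if there is a **bounded** sequence $(x_h)$ such that either
$$f(x_h)\to c\quad\text{and}\quad|\nabla f|(x_h)\to0,$$
or, for some reals $t_h\ge f(x_h)$,
$$t_h\to c\quad\text{and}\quad|\mathcal Rf|(x_h,t_h)\to0.$$
The set of critical values is denoted by $\Sigma(f)$. By Lemmas 2.2 and 2.3,
$$\inf_Xf=\min\Sigma(f)\quad\text{if $f$ is bounded below and satisfies (C)}.\tag{3.6}$$

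**Corollary 3.4.** *Assume (C), and let $a<b_0\le b_1$ with $[b_0,b_1]\cap\Sigma(f)=\emptyset$. There is $\eta>0$ such that, whenever $b_0-\eta\le s<s'\le b_1+\eta$, every well at level $s$ with floor at least $a$ extends to the level $s'$.*

*Proof.* Take $R$ from Lemma 2.3 for the pair $(a,b_1+1)$. By the definition of $\Sigma(f)$ and the compactness of $[b_0,b_1]$, there is $\eta\in\,]0,1]$ with the following property. For $x\in B_{R+1}$, the slopes $|\nabla f|(x)$ and $|\mathcal Rf|(x,t)$ exceed $3\eta$ whenever $f(x)$, respectively $t$, belongs to $[b_0-3\eta,b_1+3\eta]$.

The wells under consideration lie in $B_R$. If $s'-s\le\eta$, apply Theorem 3.3 between the levels $s$ and $s+2\eta$, with $\sigma=3\eta$, $\varepsilon=\eta$, and $\Omega=B_{R+1}$. Extension preserves the floor, so the general case follows in finitely many steps. $\square$

**Theorem 3.5.** *Assume that $f$ satisfies (C) and has a connected epigraph. Let $W$ be a well at a level $b$ such that $\Sigma(f)\cap[b,+\infty[\,=\emptyset$. Then $W=[f\le b]$. In particular, $\inf_Xf=\inf_Wf$, and $f$ is coercive.*

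*Proof.* Set $W_0:=W$. By Corollary 3.4, we can successively extend $W_{n-1}$ to a well $W_n$ at level $b+n$. Let $F$ be the set of $(x,t)\in E$ with $x\in\bigcup_nW_n$. A point $(x,t)\in E$ with $t<b+n$ belongs to $F$ exactly when $x\in W_n$. So the trace of $F$ on each open set $E\cap\{t<b+n\}$ is relatively clopen, and $F$ is clopen in $E$. Hence $F=E$, which gives $W=[f\le b]$. Coercivity follows from Lemma 2.3. $\square$

**Remark 3.6.** (a) Ridge points are a quantitative, epigraphical version of Hofer's mountain pass points [13], which Katriel [16] used in locally compact spaces. Proposition 3.2(a) is the counterpart of a result of Lewis and Pang [17, Proposition 6.5]. The idea of locating almost critical points near a separating set is due to Ghoussoub and Preiss [12].

(b) If $f$ is real-valued and continuous, Proposition 3.2 shows that every critical value is the limit of $f(x_h)$ along a bounded sequence with $|df|(x_h)\to0$. For the functions of Proposition 3.2(c), only the strong slope enters the definition of $\Sigma(f)$, even when $g'$ is discontinuous.

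(c) Theorem 3.5 is a lower semicontinuous counterpart of [7, Theorem 3.2], a result for continuous functions on arcwise connected spaces. That result is not affected by the counterexamples below.

## 4 Stability of Global Minimum Points

Let $I\subset\mathbb R$ be an interval, and let $(f_\lambda)_{\lambda\in I}$ be a family of proper lower semicontinuous functions on $X$. Set
$$m(\lambda):=\inf_Xf_\lambda\in[-\infty,+\infty[,\qquad r_B(f):=\sup_{\rho>0}\ \inf\{f(x):d(x,B)<\rho\}.$$
We consider the following continuity properties.

**(h.1)** The function $m$ is upper semicontinuous, and for each $\lambda$ there is a bounded set $B$ with $\limsup_{\mu\to\lambda}\inf_Bf_\mu<+\infty$.

**(h.2)** For each $\lambda$ and each bounded set $B$, $\ \liminf_{\mu\to\lambda}\inf_Bf_\mu\ge r_B(f_\lambda)$.

**(h.3)** The $f_\lambda$ have a common domain. For each nonempty bounded set $B$, the function $\lambda\mapsto\inf_Bf_\lambda$ is lower semicontinuous, and $\lambda\mapsto\sup_Bf_\lambda$ is upper semicontinuous.

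Property (h.3) holds, for instance, if $f_\mu\to f_\lambda$ uniformly on bounded subsets of a common domain as $\mu\to\lambda$. It makes each function $\lambda\mapsto f_\lambda(x)$ continuous, and it implies (h.1) and (h.2). It also implies that, for $B$ bounded, $s<t$, and $\mu$ near $\lambda$,
$$B\cap[f_\mu\le s]\subset[f_\lambda\le t],\qquad B\cap[f_\lambda\le s]\subset[f_\mu\le t].\tag{4.1}$$
To see this, apply (h.3) to the sets $B\setminus[f_\lambda\le t]$ and $B\cap[f_\lambda\le s]$.

A *regular curve* over an interval $J\subset I$ is a continuous function $\beta:J\to\mathbb R$ such that $\beta(\lambda)\notin\Sigma(f_\lambda)$ for all $\lambda\in J$. Our assumptions on the critical values are the following.

**(r₊)** Each point of $I$ has an interval neighborhood in $I$ over which, for every $c\in\mathbb R$, there is a regular curve $\beta\ge c$.

**(r₋)** The same holds with $\beta\le c$.

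Both are satisfied, with constant curves, if $\bigcup_{\lambda\in I}\Sigma(f_\lambda)$ contains no half-line. They are also satisfied if the sets $\Sigma(f_\lambda)$ are locally bounded in $\lambda$.

We call the family *stable* if $m$ is finite and continuous, $m(\lambda)=\min\Sigma(f_\lambda)$ for all $\lambda$, and $\bigcup_{\lambda\in J}[f_\lambda\le b]$ is bounded for every compact $J\subset I$ and every $b\in\mathbb R$.

**Lemma 4.1.** *Assume (h.1), (h.2), (r₋), and (C) for each $f_\lambda$. Assume also that, whenever $m(\lambda)>-\infty$ and $b\in\mathbb R$, there is $R>0$ such that*
$$[f_\mu\le b]\subset B_R\quad\text{for all $\mu$ near $\lambda$}.\tag{4.2}$$
*If some $f_\lambda$ is bounded below, then the family is stable.*

*Proof.* Let $m(\lambda)$ be finite, and take $b>m(\lambda)$. By (h.1) and (4.2), $m(\mu)=\inf_{B_R}f_\mu$ for $\mu$ near $\lambda$. By (h.2), $m$ is then lower semicontinuous at $\lambda$. Together with (h.1), this shows that $m:I\to[-\infty,+\infty[$ is continuous.

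Suppose that the nonempty open set $\{m>-\infty\}$ is not $I$. It then has a boundary point $\lambda\in I$, and $m(\lambda)=-\infty$. Take a neighborhood $J$ of $\lambda$ as in (r₋), a point $\mu\in J$ with $m(\mu)$ finite, and a regular curve $\beta$ over $J$ with $\beta(\mu)<m(\mu)$. The intermediate value theorem gives $\nu\in J$ with $m(\nu)=\beta(\nu)$, contradicting (3.6). So $m$ is finite. The remaining properties follow from (3.6), (4.2), and compactness. $\square$

To verify (4.2), we start from a barrier, as in [7]. Assume (h.2), let $f_\lambda$ be bounded below and satisfy (C), and let $M\in\mathbb R$. By Lemma 2.3, $[f_\lambda\le M+1]\subset B_{R-2}$ for all large $R$. For any such $R$, and for $\mu$ near $\lambda$, (h.2) gives
$$f_\mu>M\ \text{ on }\bar B_{R+1}\setminus B_{R-1},\qquad\inf_{B_R}f_\mu>-\infty.\tag{4.3}$$
It remains to control $f_\mu$ beyond the barrier. Under (h.3), we do so by continuing wells along regular curves.

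**Proposition 4.2.** *Let $J$ be a compact interval, and let $(f_\lambda)_{\lambda\in J}$ satisfy (h.3), with (C) for each $f_\lambda$. Assume that there are regular curves over $J$ with arbitrarily large minimum. Let $\alpha$ be a regular curve over $J$ such that $m(\lambda)>\alpha(\lambda)$ for some $\lambda\in J$. Then $f_\mu(x)>\alpha(\mu)$ for all $\mu\in J$ and $x\in X$.*

*Proof.* Fix $x$ in the common domain, and choose a regular curve $\beta$ such that
$$\beta(\nu)>\max\{f_\nu(x),\alpha(\nu)\}+1\quad\text{for all }\nu\in J.$$
Let $L$ be the set of $\nu\in J$ for which $x$ lies in a well of $f_\nu$ with level greater than $\beta(\nu)$ and floor greater than $\alpha(\nu)$. The well $[f_\lambda\le\beta(\lambda)+1]$ shows that $\lambda\in L$. It suffices to prove that $L$ is open and closed in $J$.

*$L$ is open.* Let $\nu\in L$, with a corresponding well $W$ at level $c$. By Lemma 2.3, $W=O\cap[f_\nu\le c]$ for some bounded open set $O$. Fix $c'\in\,]\beta(\nu),c[$. By (h.3) and (4.1), for $\mu$ near $\nu$ we have $\beta(\mu)<c'$, $\inf_Wf_\mu>\alpha(\mu)$, and
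$$O\cap[f_\mu\le c']=W\cap[f_\mu\le c'].$$
This set is clopen in $[f_\mu\le c']$ and contains $x$. Hence $\mu\in L$.

*$L$ is closed.* Let $\nu\in\overline L$, and write $f:=f_\nu$, $a:=\alpha(\nu)$, $b:=\beta(\nu)$. Take $R'>R>|x|$ from Lemma 2.3 for the pair $(a-1,b)$. Since $a,b\notin\Sigma(f)$, Corollary 3.4 and the definition of $\Sigma(f)$ give $\eta\in\,]0,1[$ such that:

1. every well of $f$ at level $b-\eta$ with floor at least $a-1$ extends to the level $b+\eta$;
2. $|\nabla f|(y)\ge\eta$ whenever $y\in B_R$ and $|f(y)-a|\le2\eta$.

By (4.1) and the continuity of $\alpha$ and $\beta$, there is $\mu\in L$ such that
$$Z:=\bar B_{R'}\cap[f\le b-\eta]\subset[f_\mu\le\beta(\mu)],\qquad \bar B_{R'}\cap[f\le a-\eta]\subset[f_\mu\le\alpha(\mu)].$$
Let $W$ be a well of $f_\mu$ as in the definition of $L$. By the first inclusion, $P:=W\cap Z$ is clopen in $Z$. By the second, $f>a-\eta$ on $P$. Also, $x\in P\cap B_R$.

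Lemma 2.3(b) now shows that $P\cap B_R$ is a well of $f$ at level $b-\eta$. By property 2 and Lemma 2.2, its floor is not in $[a-\eta,a]$, so it exceeds $a$. By property 1, this well extends to the level $b+\eta$. Hence $\nu\in L$. $\square$

We can now prove the main result.

**Theorem 4.3.** *Let $(f_\lambda)_{\lambda\in I}$ be a family of proper lower semicontinuous functions on a complete metric space, satisfying (h.3), with (C) for each $f_\lambda$. Assume that $\bigcup_{\lambda\in I}\Sigma(f_\lambda)$ contains no half-line or, more generally, that (r₊) and (r₋) hold. If some $f_\lambda$ is bounded below, then the family is stable.*

*Proof.* We verify (4.2). Let $m(\lambda)>-\infty$ and $b\in\mathbb R$. Take a compact interval neighborhood $J$ of $\lambda$ as in (r₊), a regular curve $\alpha\ge b$ over $J$, and $M>\max_J\alpha$. Choose $R$ as in (4.3), and shrink $J$ so that (4.3) holds for all $\mu\in J$. For these $\mu$, define
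$$g_\mu:=\max\{f_\mu,M\}\ \text{ on }B_R,\qquad g_\mu:=f_\mu\ \text{ on }X\setminus B_R.$$

By (4.3), $g_\mu=\max\{f_\mu,M\}$ on the open set $B_{R+1}$, and $g_\mu=f_\mu$ on the open set $X\setminus\bar B_{R-1}$. So $g_\mu$ is lower semicontinuous and satisfies (C). Splitting a bounded set into its parts inside and outside $B_R$ shows that $(g_\mu)$ satisfies (h.3).

Moreover, $g_\mu$ and $f_\mu$ agree near each point where $g_\mu\ne M$. Their epigraphs agree near each point $(x,t)$ with $t\ge g_\mu(x)$ and $t\ne M$. Both slopes are local, so
$$\Sigma(g_\mu)\subset\Sigma(f_\mu)\cup\{M\}.$$
Thus $\alpha$, and all regular curves lying above $M$, are regular curves for $(g_\mu)$.

Since $g_\lambda\ge M>\alpha(\lambda)$, Proposition 4.2 gives $g_\mu>\alpha(\mu)\ge b$ on $X$ for all $\mu\in J$. In particular, $f_\mu>b$ outside $B_R$. This is (4.2), and Lemma 4.1 applies. $\square$

With a stronger assumption on the critical values, the weaker continuity properties suffice for connected epigraphs.

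**Theorem 4.4.** *Let $(f_\lambda)_{\lambda\in I}$ satisfy (h.1) and (h.2), and let each $f_\lambda$ satisfy (C) and have a connected epigraph. Assume that the sets $\Sigma(f_\lambda)$ are locally bounded above in $\lambda$, and that (r₋) holds. If some $f_\lambda$ is bounded below, then the family is stable.*

*Proof.* Let $m(\lambda)>-\infty$ and $b\in\mathbb R$. There are a bounded set $B$ and $M\ge b$ such that $\inf_Bf_\mu<M$ and $\Sigma(f_\mu)\subset\,]-\infty,M[$ for $\mu$ near $\lambda$. Choose $R$ as in (4.3), with $B\subset B_R$. For $\mu$ near $\lambda$, the set $B_R\cap[f_\mu\le M]$ is then a well of $f_\mu$ at level $M$. By Theorem 3.5, it equals $[f_\mu\le M]$. This proves (4.2), and Lemma 4.1 applies. $\square$

**Corollary 4.5.** *Let the family be as in Theorem 4.3 or Theorem 4.4. For each $\lambda$, let $z_\lambda\in X$ satisfy*
$$f_\lambda(z_\lambda)\le\liminf_{h\to\infty}f_\lambda(x_h)\quad\text{for every bounded $(x_h)$ with }|\nabla f_\lambda|(x_h)\to0.\tag{4.4}$$
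*If $z_\lambda$ is a global minimum point of $f_\lambda$ for one $\lambda\in I$, then it is so for every $\lambda\in I$. If, in addition, $I=[0,1[$, and $z_\lambda\to z_1$ while $f_\lambda$ Γ-converges to $f_1$ as $\lambda\to1$, then $z_1$ is a global minimum point of $f_1$.*

*Proof.* The family is stable. Lemma 2.2, applied to the bounded well $[f_\lambda\le m(\lambda)+1]$, and (4.4) give $f_\lambda(z_\lambda)\le m(\lambda)$.

For the last assertion, let $x\in X$ and $\lambda_h\to1$. Γ-convergence provides $x_h\to x$ with $f_{\lambda_h}(x_h)\to f_1(x)$, and yields
$$f_1(z_1)\le\liminf_{h\to\infty}f_{\lambda_h}(z_{\lambda_h})\le\lim_{h\to\infty}f_{\lambda_h}(x_h)=f_1(x).\qquad\square$$

**Remark 4.6.** Let $I=[0,1[$ and $K_\lambda:=\{x:|df_\lambda|(x)=0\}$. Theorem 4.3 of [7] asserts that global minimality passes from $z_0$ to every $z_\lambda$ under the following assumptions.

- (f.1) If $\lambda_h\to\lambda$, each finite value of $f_\lambda$ is a limit of values of the $f_{\lambda_h}$.
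- (f.2) The function $\lambda\mapsto\inf_Bf_\lambda$ is lower semicontinuous for each bounded $B$.
- (k.1) The sets $K_\lambda$ are locally bounded in $\lambda$.
- (k.2) One has $z_\lambda\in K_\lambda$ and $f_\lambda(z_\lambda)=r_{K_\lambda}(f_\lambda)$, and these values are locally bounded.
- (k.3) For all $\lambda$, $b$, and $\rho>0$, the slope $|\nabla f_\lambda|$ has a positive infimum on $\{x\in[f_\lambda\le b]:d(x,K_\lambda)\ge\rho\}$.

We give two counterexamples, both with $z_\lambda=0$.

(a) Let $X=L^2(1,2)$ and $(Tx)(s):=sx(s)$. Set
$$f_0(x):=\|x\|^2,\qquad f_\lambda(x):=\min\{\|x\|^2,\ \lambda^{-1}-\langle Tx,x\rangle\}\quad(\lambda>0).$$
We have $f_\lambda(x)=f_0(x)$ when $3\lambda\|x\|^2\le1$. Hence $(\lambda,x)\mapsto f_\lambda(x)$ is Lipschitz on bounded sets, and (f.1) and (f.2) hold.

For $x\ne0$, the vectors $x$ and $Tx$ are linearly independent, so some unit vector $v$ satisfies $\langle x,v\rangle<0<\langle Tx,v\rangle$. Near $x$, translation along $v$ decreases both functions in the minimum at a positive rate. Thus $|df_\lambda|(x)>0$. Since $0$ is a local minimum point, $K_\lambda=\{0\}$. Comparison with a function attaining the minimum at $x$ gives
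$$|\nabla f_\lambda|(x)\ge2\min\{\|x\|,\|Tx\|\}=2\|x\|.$$
So (k.1)–(k.3) hold. Yet $0$ minimizes $f_0$, while $f_\lambda$ is unbounded below for every $\lambda>0$.

Taking $C_\lambda=B_1$, the same example disproves [7, Theorem 4.1]. In the openness part of its proof, the index beyond which the desired inequality holds depends on the point $x$, whereas one index is needed for all $x$.

(b) Let $X=\mathbb R$ and $f_0(x):=|x|$. For $\lambda>0$, let $f_\lambda(x)$ equal $-x$ for $x\le0$, $\ x/\lambda$ for $0\le x\le1$, and $\lambda^{-1}+1-x$ for $x\ge1$. These functions are onto $\mathbb R$, vary uniformly near each $\lambda>0$, and dominate $f_0$ on any given bounded set when $\lambda$ is small. So (f.1) and (f.2) hold. For $\lambda>0$ we have $K_\lambda=\{0,1\}$, and the weak slope is at least $1$ elsewhere. All five assumptions are satisfied, even with the weak slope in (k.3), but the conclusion fails.

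**Remark 4.7.** The assumptions of [7] imply (h.1), (h.2), (C), and (4.4). Thus the conclusion of [7, Theorem 4.3] is restored by adding either (h.3) and (r₊), (r₋), or connected epigraphs and locally bounded critical values.

In the setting of [14, Theorems 5 and 6], as described in [7, Remark 4.4], the space is connected, the map $(\lambda,x)\mapsto f_\lambda(x)$ is uniformly continuous and bounded on $[0,\mu]\times B$ for $\mu<1$ and $B$ bounded, and (k.3) is required of the weak slope. Then (h.3) holds. By Remark 3.6(b), each critical value is a limit of values along a sequence approaching $K_\lambda$, so the critical values are locally bounded. Theorem 4.3 and Corollary 4.5 therefore cover this setting. They dispense with connectedness, continuity in $x$, and the bound (k.1), and they replace the Palais–Smale condition at infinity by (C).

If closed balls are compact and $(\lambda,x)\mapsto f_\lambda(x)$ is real-valued and continuous, then (h.3) holds, and Remark 3.6(b) gives $\Sigma(f_\lambda)\subset f_\lambda(K_\lambda)$. In this case [7, Theorem 4.3] is true as stated. For sums of a Fréchet differentiable function and a convex function on a Banach space, Proposition 3.2(c) shows that both of our theorems involve only the strong slope.

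**Remark 4.8.** The following examples, with $\lambda\in[0,1]$, show that the hypotheses are needed.

(a) On $\mathbb R$, the families $c\pm(x^2-\lambda x^4/4)$ satisfy (h.3) and (C). Their critical values are $c$ and, for $\lambda>0$, $c\pm1/\lambda$. Each family contains a function that is bounded below and one that is not. So neither (r₊) nor (r₋) can be omitted. Moreover, for a given set $G\subset\mathbb R$, the condition "$\Sigma(f_\lambda)\subset G$ for all $\lambda$" can serve as the assumption on critical values in Theorem 4.3 *if and only if* $G$ contains no half-line.

(b) Condition (C) is necessary for stability, since coercive functions satisfy it. It cannot be dropped even at one parameter. The family $\arctan(x^2)-\lambda x^2$ satisfies (h.3), has its critical values in $[0,\pi/2]$, and satisfies (C) for $\lambda>0$, but only $f_0$ is bounded below.

(c) On $\mathbb R\times\{0,1\}$, let $f_\lambda(x,0):=|x|$ and $f_\lambda(x,1):=x+1/\lambda$, where $1/0=+\infty$. The only critical value is $0$, and only $f_0$ is bounded below. All the hypotheses of Theorem 4.3 hold except the common domain, and all those of Theorem 4.4 hold except the connectedness of the epigraphs.
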